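# The Minimax Rate of Nonparametric Instrumental Variable Regression with Observed Covariates for Almost Every First Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

Known rates for nonparametric instrumental variable regression with observed covariates (NPIV-O) rest on completeness and on link conditions for an unknown operator. We determine the minimax $L^2$ rate from smoothness alone. For almost every first-stage density in an anisotropic or a dominating mixed Hölder class on the torus, we prove upper and lower bounds that match up to logarithms. The exponent is explicit for all dimensions of the treatment, instrument and covariates. We also show that link conditions with equal exponents, the usual route to optimality, fail for almost every first stage. The true rate can be polynomially faster than the ill-posedness at fixed covariate values predicts, because the covariates act as additional instruments. This occurs for first stages of arbitrarily high finite smoothness. With no instrument at all, a polynomial rate remains possible exactly when the structural function is smoother in the covariates than the first stage is.

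## 1 Introduction

Let $Y$ be an outcome, $X$ an endogenous treatment, $Z$ an instrument and $O$ a vector of observed covariates. The NPIV-O model is
$$Y=f_*(X,O)+\epsilon,\qquad \mathbb E[\epsilon\mid Z,O]=0. \tag{1}$$
The target solves $Tf_*=\mathbb E[Y\mid Z,O]$, where
$$(Tf)(z,o)=\int f(x,o)\,p(x\mid z,o)\,dx .$$
We call $p$ the *first stage*. Fixing $o$ gives the *slice* $T_o$, which maps functions of $x$ to functions of $z$.

Shen et al. (2025) showed that classical NPIV theory does not carry over to (1), since $T$ is the identity on functions of $o$. They replaced it by two Fourier link conditions:

- $\|Tf\|\gtrsim J^{-\eta_0}\|f\|$ if $f$ involves only the first $J$ frequencies in $x$;
- $\|Tf\|\lesssim J^{-\eta_1}\|f\|$ if $f$ involves none of them.

Their upper and lower bounds differ polynomially even when $\eta_0=\eta_1>0$. They note that such conditions are difficult to verify, and their one example has a first stage that does not depend on $o$.

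A more basic question is therefore open: *given the smoothness of $f_*$ and of $p$, how hard is NPIV-O?* A worst-case answer is empty, since an irrelevant instrument gives a perfectly smooth first stage. We answer the question for almost every first stage. Our contributions are as follows.

1. *Matching upper and lower bounds.* Theorems 4.1 and 4.2 give the minimax rate without completeness, link or source conditions. For example, if $f_*$ has isotropic smoothness $s>(d_x+d_o)/2$, $p$ has isotropic smoothness $m$, and $d_z\ge1$, the rate is $n^{-r}$ up to logarithms, with
$$r=\frac{s}{2s+2d_x+d_o+2m\max\Big\{1,\dfrac{d_x+d_o}{d_z+d_o}\Big\}}. \tag{2}$$
No first stage of this smoothness allows a larger exponent.

2. *The link exponents of a typical operator.* Proposition 4.1 computes the degree of ill-posedness of the slices. It also shows that $\eta_0\ge\eta_1+\frac12$ for almost every first stage.

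3. *Covariates as instruments.* Inverting each slice separately would put $d_x/d_z$ in place of $(d_x+d_o)/(d_z+d_o)$ in (2). The decay of the singular values of the slices therefore does not determine the rate. Our theorems give the exact gain from the covariates, including when $d_z=0$.

### 1.1 Organization of the paper

Section 2 defines the function classes and the estimator. Section 3 reviews earlier work. Section 4 states the results and Section 5 interprets them. All proofs are in the appendices.

## 2 Setup

The variables $X,Z,O$ take values in tori of dimensions $d_x\ge1$, $d_z\ge0$, $d_o\ge1$, as in the example of Shen et al. (2025, Appendix A). The case $d_z=0$ means that there is no instrument. Put $d=d_x+d_z+d_o$.

*Notations.* We write $\|\cdot\|$ for Lebesgue $L^2$ norms, Euclidean norms and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. All densities will be continuous and positive, so $L^2$ and $L^2(P)$ norms are equivalent.

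Let $(e_j)_{j\ge0}$ and $(\psi_l)_{l\ge1}$ be the real orthonormal trigonometric bases in $x$ and $z$, ordered by frequency, with $e_0=\psi_1=1$. Let $(\varphi_\nu)_{\nu\in\mathbb Z^{d_o}}$ be the corresponding basis in $o$, where $\varphi_{\pm\nu}$ are the cosine and sine of frequency $\nu$. The symbol $|\nu|$ is the maximum norm, and $\langle\nu\rangle=1\vee|\nu|$.

Write $f=\sum_je_j(x)f_j(o)$ and $p_{lj}(o)=\iint p\,e_j\psi_l\,dx\,dz$. Then
$$(Tf)(z,o)=f_0(o)+\sum_{l\ge1}\psi_l(z)\sum_{j\ge1}p_{lj}(o)f_j(o). \tag{3}$$
We call $l$ a *row* and $j$ a *column*. If $d_z=0$, the only row is $l=1$.

### 2.1 Anisotropic Sobolev spaces

For $s_x,s_o>0$ put
$$\alpha=\frac{s_x}{d_x},\qquad \beta=\frac{s_o}{d_o},\qquad q=\frac1\alpha+\frac1\beta,\qquad \lambda_{j\nu}=j^{\alpha}\vee\langle\nu\rangle^{s_o}.$$
Let $\mathcal H$ be the space with norm $\|f\|_{\mathcal H}^2=\sum_{j,\nu}\lambda_{j\nu}^2\langle f,e_j\varphi_\nu\rangle^2$.

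**Assumption 2.1.** We have $q<2$, $\|f_*\|_{\mathcal H}\le1$ and $\operatorname{Var}(Y\mid Z,O)\le1$.

The condition $q<2$ says that $\mathcal H$ is a reproducing kernel Hilbert space. In particular $\|f\|_\infty\lesssim\|f\|_{\mathcal H}$.

### 2.2 Hölder classes of first stages

For $m_x,m_z,m_o>0$ put $a=m_x/d_x$, $b=m_z/d_z$ and $\mu=m_o/d_o$. We treat two classes, each described by a profile $A$ and an exponent $c$:
$$\begin{aligned}
&\text{(H) anisotropic:} && A(j,l,N)=\min\{j^{-a},\,l^{-b},\,N^{-m_o}\}, && c=\tfrac12,\\
&\text{(M) dominating mixed:} && A(j,l,N)=j^{-a}\,l^{-b}\,N^{-m_o}, && c=a+\tfrac12 .
\end{aligned}$$
If $d_z=0$, we omit the terms in $l$ and $m_z$ and set $b=\infty$.

With $\Delta^x_i,\Delta^z_i,\Delta^o_i$ the Littlewood–Paley blocks in each variable, define
$$\|p\|_{\mathcal C}=\sup_{i_1,i_2,i_3\ge0}\frac{\|\Delta^x_{i_1}\Delta^z_{i_2}\Delta^o_{i_3}p\|_\infty}{(1+i_1+i_2+i_3)\,A(2^{i_1d_x},2^{i_2d_z},2^{i_3})}.$$
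The space $\mathcal C$ contains the usual anisotropic or mixed Hölder class of orders $(m_x,m_z,m_o)$. It is contained in every such class of strictly smaller orders. Class (H) includes isotropic smoothness, and (M) is the type of smoothness that Shen et al. assume in $(z,o)$.

**Assumption 2.2.** The first stage is positive and belongs to $\mathcal C$. The density $p_{ZO}$ is positive and $h$-Hölder, where $0<h<\min\{m_x,m_z,m_o\}$.

Let $\xi_{jl\nu}$ be independent standard Gaussians, and define
$$G=\sum_{j\ge1}\sum_{l,\nu}\frac{A(j,l,\langle\nu\rangle)}{(j\,l\,\langle\nu\rangle^{d_o})^{1/2}}\;\xi_{jl\nu}\,e_j\psi_l\varphi_\nu .$$
Each block of $G$ is a Gaussian trigonometric polynomial with pointwise variance $O(A^2)$. Its supremum is $O(A\sqrt{1+i_1+i_2+i_3})$ with Gaussian tails, so $\mathbb E\|G\|_{\mathcal C}^2<\infty$.

**Definition 1 (Almost every first stage).** A property holds for *almost every first stage* if, for every $p_0\in\mathcal C$ with $\int p_0\,dx=1$ and every $\varepsilon>0$, the event that $p_0+\varepsilon G$ is positive and lacks the property has probability zero.

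This is prevalence (Hunt, Sauer and Yorke, 1992), with the law of $G$ as the transverse measure. The centre $p_0$ is arbitrary and the perturbation is as small as we like.

### 2.3 Algorithm

As in Shen et al., we have a Stage I sample of $\tilde n$ copies of $(X,Z,O)$ and an independent Stage II sample of $n$ copies of $(Y,Z,O)$. The tuning parameters are $\delta\in(0,1)$ and $\tau\ge1$. Let $(\phi_i)$ list the functions $e_j\varphi_\nu$ with $\lambda_{j\nu}\le1/\delta$, and let $V$ be their span.

*Stage I.* From half of the Stage I sample, form a kernel estimator $\hat p$ of the joint density of $(X,Z,O)$, tuned for sup-norm loss over $h$-Hölder densities. Define
$$\hat Tg=\int g\,\hat p\,dx,\qquad Ry=\operatorname*{arg\,min}_{g\in\mathcal H}\big\{\tau^2\|\hat Tg-y\|^2+\delta^2\|g\|_{\mathcal H}^2\big\}.$$
The learned instruments are $w_i=R^*\phi_i$, with the adjoint taken in $L^2$.

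*Stage II.* Let $\tilde{\mathbb P}$ average over the other half of the Stage I sample, and $\mathbb P_n$ over the Stage II sample. Put
$$\hat y=\sum_i\phi_i\,\mathbb P_n[w_i(Z,O)Y],\qquad \hat Bg=g+\sum_i\phi_i\Big(\tilde{\mathbb P}[w_i(Z,O)g(X,O)]-\langle w_i,\hat Tg\rangle\Big).$$
The estimator $\hat f$ minimizes $\|\hat Bg-\hat y\|$ over $g\in V$ with $\|g\|_{\mathcal H}\le1$.

## 3 Related work

Minimax rates for NPIV are due to Hall and Horowitz (2005), Chen and Reiss (2011) and Chen and Christensen (2018). Kernel and neural estimators are studied by Meunier et al. (2024), Kim et al. (2025) and Baquet and Van Bever (2026). All these works take the degree of ill-posedness as a hypothesis. When covariates are allowed, as by Hall and Horowitz, Chen and Christensen, and Shen et al., the hypothesis concerns the slices $T_o$.

Andrews (2017) and Chen, Chernozhukov, Lee and Newey (2014) showed that completeness is generic. We take the generic viewpoint from them. Their genericity results concern identification and give no rates.

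Identifying a causal effect from non-smooth variation of the treatment in a covariate is the principle of regression discontinuity designs (Hahn, Todd and van der Klaauw, 2001). It also appears in spatial confounding (Paciorek, 2010), where Datta and Stein (2025) characterize consistent estimability of a linear slope between Gaussian fields. Caetano and Escanciano (2021) use covariates to strengthen an instrument under a separability restriction. Here $f_*$ is restricted only by smoothness, and we obtain minimax rates.

Two ingredients of our estimator are familiar in inverse problems. One is to analyse Tikhonov regularization through a conditional stability estimate (Cheng and Yamamoto, 2000). The other is to denoise after a mild inversion (Neelamani, Choi and Baraniuk, 2004). Our main probabilistic tool is due to Bandeira, Boedihardjo and van Handel (2023).

## 4 Theory

### 4.1 Smoothing effect of a typical $T$

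For $d_z\ge1$, put $\eta_*=\max\{a,b\}+\frac12$ in class (H) and $\eta_*=a+b+\frac12$ in class (M).

**Proposition 4.1.** Let $d_z\ge1$. For almost every first stage and all large $J$:

(i) Uniformly in $o$, both the $J$th singular value of $T_o$ and the infimum of $\|T_og\|/\|g\|$ over $g\in\operatorname{span}(e_0,\dots,e_J)$ equal $J^{-\eta_*}$, up to powers of $\log J$.

(ii) Some bounded $f\neq0$ involving only the columns $J\le j<2J$ satisfies $\|Tf\|\gtrsim J^{-a}\|f\|$.

Thus the first link condition holds for every $\eta_0>\eta_*$ and fails for $\eta_0<\eta_*$. The second requires $\eta_1\le a\le\eta_*-\frac12$.

### 4.2 Upper bound

Define
$$t_O=\max\Big\{\mu q,\ \frac{\mu}{\beta-\mu}\Big(1+\frac c\alpha\Big)\Big\}\ \text{ if } s_o>m_o,\qquad t_O=\infty\ \text{ otherwise},$$
and
$$t=\frac c\alpha+\begin{cases}
\max\Big\{\dfrac a\alpha,\ \min\Big\{\dfrac b\alpha,\ \dfrac{q}{1/b+1/\mu}\Big\}\Big\} & \text{(H)},\ d_z\ge1,\\[2mm]
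\max\{a/\alpha,\ t_O\} & \text{(H)},\ d_z=0,\\[1mm]
\min\{b/\alpha,\ t_O\} & \text{(M)},\ d_z\ge0.
\end{cases} \tag{4}$$
The rate exponent is
$$r=\frac1{2+q+2t}.$$
In the isotropic case this is (2).

**Theorem 4.1 (Upper learning rate).** Let $t<\infty$. Take $\delta$ to be the power of $2$ in $(n^{-r}/2,n^{-r}]$, and $\tau=\delta^{-t}$. Suppose that $\tilde n\gtrsim n\vee n^\kappa$ for some $\kappa>rt(2+d/h)$. Then for almost every first stage, under Assumptions 2.1 and 2.2,
$$\big(\mathbb E\|\hat f-f_*\|^2\big)^{1/2}\le C\,n^{-r}(\log n)^{C}$$
for all large $n$, uniformly over $f_*$ and the law of the errors.

The exceptional set does not depend on $f_*$, so $f_*$ may be chosen adversarially once $p$ is known.

**Remark 4.1.** Since $rt\to0$ as $s_x,s_o\to\infty$, the choice $\tilde n=n$ is allowed when $f_*$ is smooth enough. A single split sample then attains the rate. The choice $\tilde n=n^{1+d/(2h)}$ is always allowed.

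#### 4.2.1 Proof sketch

The main step is the stability estimate
$$\|f\|\le S\big(\tau\|Tf\|+\delta\|f\|_{\mathcal H}\big)\quad\text{for all } f\in\mathcal H, \tag{5}$$
with $S$ polylogarithmic in $1/\delta$. We isolate one frequency block of the Gaussian perturbation and condition on the rest. That block gives a random matrix with more rows than the effective dimension of $\mathcal H$ at the required accuracy. The rows can come from the frequencies of $Z$, of $O$, or of both, and the best choice gives (4).

### 4.3 Minimax lower bound

Let $\mathfrak R_n(p)$ be the minimax root mean squared $L^2$ error over all laws that satisfy (1) and Assumption 2.1 and have the given $p$ and $p_{ZO}$. Here estimators know $p$ and $p_{ZO}$ and observe $n$ copies of $(X,Z,O,Y)$. A lower bound on $\mathfrak R_n(p)$ therefore applies for every $\tilde n$.

**Theorem 4.2 (Minimax lower bound).** Let Assumption 2.2 hold.

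(i) If $t<\infty$, then for almost every first stage, $\mathfrak R_n(p)\ge C^{-1}n^{-r}(\log n)^{-C}$ for all large $n$. In class (H), and in both classes when $d_z=0$, this holds for *every* first stage.

(ii) If $t=\infty$, that is, if $d_z=0$ and $s_o\le m_o$, then no first stage admits a polynomial rate. If moreover $s_o<m_o$, no first stage makes $T$ injective on $\mathcal H$.

Hence, when $t<\infty$, the minimax rate is $n^{-r}$ up to logarithms for almost every first stage.

The proof finds a subspace of dimension of order at least $\delta^{-q}$ on which (5) is reversed. There are two constructions. The first removes the strong part of $T$ by counting dimensions. The second hides a high frequency in $x$ by adding lower frequencies in $x$ whose coefficients oscillate in $o$. It uses the partial identity structure through the relation $T(\varphi(o)f)=\varphi(o)Tf$.

## 5 On the gap between the minimax rate and the slice-wise rate

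When $\eta_0=\eta_1=\eta$, the lower bound of Shen et al. corresponds to $t=\eta/\alpha$. Their upper bound corresponds to $t=\frac\eta\alpha(1+\frac1{2\beta})$.

By Proposition 4.1, the slices of a typical operator have degree $\eta_*$, and (4) always gives $t\le\eta_*/\alpha$. So the extra factor in their upper bound is not needed. Moreover, $t<\eta_*/\alpha$ exactly when
$$b>a\ \text{ and }\ \frac b\alpha>\frac{m_o}{s_o}\quad\text{in class (H)},\qquad\qquad \frac b\alpha>t_O\quad\text{in class (M)}.$$
In these regimes the rate beats even their lower-bound formula evaluated at $\eta_*$. Every slice has nearly null directions, but they turn with $o$ faster than an element of $\mathcal H$ can follow. In class (H) this does not require $m_o<s_o$. In the isotropic case it happens for every $m$ as soon as $1\le d_z<d_x$.

The covariates can also replace the instrument. Take class (M) with $d_x=d_o=1$, $m_x=m_o=\frac12$ and $s_x=s_o=s\ge2$. Without an instrument the rate is $n^{-s/(2s+6)}$, and adding a scalar instrument with $m_z\ge1$ does not improve the exponent. Here smoothness plays the part of an exclusion restriction: fine-scale variation in $O$ moves the treatment much more than it moves the outcome directly.

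## 6 Conclusion

We have determined the minimax exponent of NPIV-O for almost every first stage in two standard smoothness classes. The results concern periodic variables and are sharp only up to logarithms. Structured first stages, such as those independent of $O$, can lie in the exceptional set. Our tuning uses the smoothness indices, and we do not claim that the requirement on $\tilde n$ is the weakest possible.

## Appendix A Auxiliary results

Throughout the appendices, $\delta$ is a sufficiently small power of $2$, and
$$\Theta=\log(1/\delta),\qquad J=\delta^{-1/\alpha},\qquad K=\delta^{-1/\beta},\qquad D=JK,\qquad \delta_*=\delta J^{-c}.$$
We write $x\lessapprox y$ for $x\le C\Theta^Cy$.

In statements about almost every first stage, $p=p_0+\varepsilon G$. Constants may depend on $p_0$ and $\varepsilon$, and in almost sure statements also on $p$. By the Borel–Cantelli lemma, events of probability $1-O(\Theta^{-2})$ hold almost surely for all small $\delta$.

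Counting indices and using $q<2$ gives
$$\#\{\lambda_{j\nu}\le1/\delta\}\asymp D,\qquad \sum_{\lambda_{j\nu}>1/\delta}\lambda_{j\nu}^{-2}\lesssim\delta^2D,\qquad \beta>\tfrac12. \tag{6}$$

For $N\ge0$, let $S_N$ be the orthogonal projection onto the frequencies $|\nu|<N$ in $o$. Let $V_N$ be the sum of the blocks $\Delta_i^o$ whose spectrum lies in that set. Thus $S_0=V_0=0$ and $\|(I-S_N)y\|\le\|(I-V_N)y\|$.

**Lemma A.1.** For $p\in\mathcal C$, $J',L\ge1$, $N\ge0$ and every $o$,
$$\sum_{J'\le j<2J'}\ \sum_{L\le l<2L}|(I-V_N)p_{lj}(o)|^2\lesssim\|p\|_{\mathcal C}^2\,A(J',L,\langle N\rangle)^2\log^4(eJ'L\langle N\rangle).$$

*Proof.* Only boundedly many blocks in $(x,z)$ meet these indices. By Bessel's inequality at fixed $o$, the array $(\Delta^o_ip_{lj}(o))_{l,j}$ has Euclidean norm $\lesssim\|p\|_{\mathcal C}A(J',L,2^i)\log(eJ'L2^i)$. Sum over $2^i\gtrsim\langle N\rangle$. The factor $A$ is nonincreasing in $i$, and it decays geometrically after at most $O(\log(eJ'L))$ terms. ∎

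For a $d_1\times d_2$ matrix $\Gamma$ with centered jointly Gaussian entries, put
$$\mathsf s_1^2=\|\mathbb E\Gamma^*\Gamma\|,\qquad \mathsf s_2^2=\|\mathbb E\Gamma\Gamma^*\|,\qquad \mathsf s=\mathsf s_1\vee\mathsf s_2,$$
$$v^2=\sup_{\|B\|_F\le1}\mathbb E\langle\Gamma,B\rangle^2,\qquad \bar v=v\log^{3/2}(d_1+d_2).$$
Theorem 3.11 and Proposition 3.12 of Bandeira, Boedihardjo and van Handel (2023) give, with a universal $C$,
$$\mathbb E\|\Gamma^*\Gamma-\mathbb E\Gamma^*\Gamma\|\le2\mathsf s_1\mathsf s_2+\mathsf s_2^2+C\big(\mathsf s^{3/2}\bar v^{1/2}+\mathsf s\bar v\big). \tag{7}$$
We need a consequence that allows a deterministic shift of large norm.

**Lemma A.2.** For all $C_1,\varepsilon_0>0$ there is $\eta>0$ with the following property. Let $\Gamma_0$ be deterministic, and suppose that $\mathsf s_1\le C_1$ and
$$\mathsf s_2^2\le\eta,\qquad \|\mathbb E\,\Gamma^*\Gamma_0\Gamma_0^*\Gamma\|\le\eta,\qquad \bar v\le\eta .$$
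Then, with probability at least $1-2e^{-\eta/v^2}$,
$$\|(\Gamma_0+\Gamma)w\|\ge(\mathbb E\|\Gamma w\|^2)^{1/2}-\varepsilon_0\|w\|\quad\text{for all }w .$$

*Proof.* Let $U=(I+\Gamma_0^*\Gamma_0)^{-1/2}\Gamma_0^*$, so that $\|U\|\le1$ and $U^*U\preceq\Gamma_0\Gamma_0^*$. Put
$$F_1=\sup_{\|w\|\le1}\big\{(\mathbb E\|\Gamma w\|^2)^{1/2}-\|\Gamma w\|\big\},\qquad F_2=\|U\Gamma\|.$$
We have $F_1^2\le\|\Gamma^*\Gamma-\mathbb E\Gamma^*\Gamma\|$. The matrix $U\Gamma$ has $\mathsf s^2\le\eta$, and its parameter $v$ is at most that of $\Gamma$. Applying (7) to both matrices shows that $\mathbb EF_1$ and $\mathbb EF_2$ tend to zero with $\eta$, uniformly.

Each $F_i$ is a $v$-Lipschitz function of a standard Gaussian vector. It therefore exceeds its mean by $\sqrt{2\eta}$ with probability at most $e^{-\eta/v^2}$. Finally,
$$2|\langle\Gamma_0w,\Gamma w\rangle|=2|\langle(I+\Gamma_0^*\Gamma_0)^{1/2}w,U\Gamma w\rangle|\le\|\Gamma_0w\|^2+(2F_2+F_2^2)\|w\|^2 .$$
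Hence $\|(\Gamma_0+\Gamma)w\|\ge\|\Gamma w\|-(2F_2+F_2^2)^{1/2}\|w\|$. Together with the bound on $F_1$, this proves the claim for small $\eta$. ∎

## Appendix B Proof of Theorem 4.1

### B.1 The stability estimate

**Proposition B.1.** Let $t<\infty$. Almost surely, for all small $\delta$, (5) holds with $\tau=\delta^{-t}$ and $S\lessapprox1$.

*Proof.* **Step 1: choice of a block.** Put $M=\Theta^8$. We use one of three choices of $(L,N)$.

- (Z) If $d_z\ge1$: $L=\lceil MJ\rceil$ and $N=1$.
- (ZO) If $d_z\ge1$, in class (H): $L=\lceil\theta^{-1/b}\rceil$ and $N=\theta^{-1/m_o}$, where $\theta=\min\{J^{-a},(MD)^{-1/(1/b+1/\mu)}\}$.
- (O) If $\beta>\mu$: $L=1$ and $N^{d_o}=M\max\{D,\delta_*^{-1/(\beta-\mu)}\}$. In class (H) the maximum also includes $J^{a/\mu}$.

Let $\sigma_j=A(j,L,N)j^{-1/2}$, which decreases in $j$. Up to powers of $\Theta$, the three choices give $\sigma_J=J^{-\eta_*}$, $\theta J^{-1/2}$ and $N^{-m_o}J^{-c}$, respectively. By (4), one of the available choices has $\sigma_J^{-1}\lessapprox\delta^{-t}$.

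Let $\mathcal V$ be the span of the $e_j\varphi_\nu$ with $\lambda_{j\nu}\le(\delta\sigma_J)^{-1}$. We will show, for each choice, that
$$\|u\|\lesssim\|Tf\|+\delta\sigma_J\|f\|_{\mathcal H}\quad\text{for } f\in\mathcal V,\qquad\text{where } u=(\sigma_jf_j)_{j\ge1}. \tag{8}$$
This suffices. Any $f\in\mathcal H$ is within $\delta\sigma_J\|f\|_{\mathcal H}$ of its projection onto $\mathcal V$, and $\|T\|\le\|p\|_\infty$. Apply (8) to that projection. Since $\lambda_{j\nu}\le1/\delta$ implies $\sigma_j\ge\sigma_J$, we get
$$\|f-f_0\|\lesssim\sigma_J^{-1}\|Tf\|+\delta\|f\|_{\mathcal H}.$$
By (3), $\|f_0\|\le\|Tf\|+\|T\|\|f-f_0\|$, and (5) follows.

**Step 2: conditioning.** From now on $L\le l<2L$ and $1\le j\le\bar J=(\delta\sigma_J)^{-1/\alpha}$. Let $G'$ collect the terms of $\varepsilon G$ in these rows and columns that have $\nu=0$ in case (Z), and $N<|\nu|\le4N$ in the other cases. Their coefficients have variance $\asymp\sigma_j^2/(LN^{d_o})$.

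Put $p'=p-G'$, which is independent of $G'$. Jensen's inequality gives $\mathbb E\|p'\|_{\mathcal C}^2\le\mathbb E\|p\|_{\mathcal C}^2$. So $\|p'\|_{\mathcal C}\le\Theta$ with probability $1-O(\Theta^{-2})$, and we condition on such a $p'$.

Let $N'=N$ in case (O) and $N'=0$ otherwise. In all three cases $A(j,L,\langle N'\rangle)=A(j,L,N)$. Lemma A.1 and summation by parts give, for any nonincreasing $\omega_j\ge0$ and every $o$,
$$\sum_j\omega_j\sigma_j^{-2}\sum_l|(I-V_{N'})p'_{lj}(o)|^2\lesssim\Theta^6\sum_j\omega_j. \tag{9}$$

**Step 3: case (Z).** Let $\omega_j=\min\{1,\sigma_j^2/\sigma_J^2\}\le\min\{1,J/j\}$, so that $\sum_j\omega_j\lesssim J\Theta$. Fix $o$ and put
$$\Gamma_{lj}=\omega_j^{1/2}\sigma_j^{-1}G'_{lj},\qquad(\Gamma_0)_{lj}=\omega_j^{1/2}\sigma_j^{-1}p'_{lj}(o).$$
The entries of $\Gamma$ are independent, with variance $\asymp\omega_j/L$. Hence $\mathsf s_1\lesssim1$, $\mathsf s_2^2\lesssim\Theta/M$ and $v^2\lesssim1/L$. By (9),
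$$\|\mathbb E\,\Gamma^*\Gamma_0\Gamma_0^*\Gamma\|\lesssim\|\Gamma_0\|_F^2/L\lesssim\Theta^7/M\to0 .$$

For $g=\sum_{0\le j\le\bar J}g_je_j$, let $u_j=\sigma_jg_j$ and $w_j=u_j/\omega_j^{1/2}$. Then
$$\mathbb E\|\Gamma w\|^2\asymp\|u\|^2,\qquad \|w\|\le\|u\|+\sigma_J\|(g_j)_{j>J}\|,\qquad \|(\Gamma_0+\Gamma)w\|\le\|T_og\|.$$
The last bound holds because $g_0$ enters only row $1$. Lemma A.2, with $\varepsilon_0$ a small constant, yields $\|u\|\lesssim\|T_og\|+\sigma_J\|(g_j)_{j>J}\|$ for all $g$.

The failure probability is at most $2e^{-c_1L}$ for some $c_1>0$. So the bound holds simultaneously on any fixed grid of polynomially many values of $o$. Since $p$ is Hölder continuous, a fine enough grid gives
$$\|u\|\lesssim\|T_og\|+\sigma_J\|(g_j)_{j>J}\|+\delta\sigma_J\|g\|\quad\text{for all } o \text{ and } g. \tag{10}$$
Take $g=f(\cdot,o)$, square and integrate. This is (8).

**Step 4: cases (ZO) and (O).** In both cases $\sigma_j/\sigma_J=(J/j)^c$ for $j\le J$. On the indices of $\mathcal V$ with $j\ge1$, define the diagonal operator
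$$\Omega_{j\nu}=\big(1+\delta^2\sigma_J^2\sigma_j^{-2}\lambda_{j\nu}^2\big)^{-1}.$$
It is nonincreasing in $j$. For $j\le J$ we have $\sum_\nu\Omega_{j\nu}\lesssim(\delta_*j^c)^{-1/\beta}$, because $\beta>\frac12$. For $j>J$ we have $\Omega_{j\nu}\le(\delta\lambda_{j\nu})^{-2}$. With (6), this gives
$$\operatorname{tr}\Omega\lesssim\Theta\,(D+\delta_*^{-1/\beta}),\qquad \max_j\sum_\nu\Omega_{j\nu}\lesssim\delta_*^{-1/\beta}.$$

In both cases $LN^{d_o}\ge MD$. In case (ZO), $\delta_*^{-1/\beta}=DJ^{1/(2\beta)-1}$. In case (O), $N^{d_o}\ge\delta_*^{-1/(\beta-\mu)}$. Hence, for some $c_1>0$,
$$\frac{\operatorname{tr}\Omega}{LN^{d_o}}\lesssim\frac\Theta M,\qquad \frac{\max_j\sum_\nu\Omega_{j\nu}}{LN^{d_o}}\lesssim\delta^{c_1}. \tag{11}$$

In case (ZO) let $Q=I$. In case (O) let $Q$ be the Fourier multiplier $\vartheta(\cdot/N)$, where $\vartheta\not\equiv0$ is smooth and even, takes values in $[0,1]$, and is supported in $2<|\cdot|<3$. In case (O) we have $(\delta\sigma_J)^{-1}\le N^{s_o}$. So elements of $\mathcal V$ have frequencies $|\nu|\le N$, and $Qf_0=0$.

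Define
$$\Phi u=\Big(Q\sum_j\sigma_j^{-1}G'_{lj}u_j\Big)_l,\qquad \Phi_0u=\Big(Q\sum_j\sigma_j^{-1}p'_{lj}u_j\Big)_l .$$
By (3), $\|(\Phi_0+\Phi)u\|\le\|Tf\|$. The fields $\sigma_j^{-1}G'_{lj}$ are independent and stationary, with spectral weights $\asymp(LN^{d_o})^{-1}$ on $N<|\nu|\le4N$. Therefore
$$\mathbb E\|\Phi u\|^2\asymp\|u\|^2,\qquad \mathbb E\langle y,\Phi u\rangle^2\lesssim\frac1{LN^{d_o}}\int\sum_l(Qy_l)^2\sum_ju_j^2\,do. \tag{12}$$

We apply Lemma A.2 to $\Gamma=\Phi\Omega^{1/2}$ and $\Gamma_0=\Phi_0\Omega^{1/2}$, which act between spaces of dimension polynomial in $1/\delta$. Let $u^{j\nu}$ be the vector with $j$th component $\varphi_\nu$ and all other components zero. We check the hypotheses in turn.

*Variances.* By (12), $\mathsf s_1\lesssim1$. By (11) and (12),
$$\mathbb E\|\Gamma^*y\|^2=\sum_{j,\nu}\Omega_{j\nu}\,\mathbb E\langle y,\Phi u^{j\nu}\rangle^2\lesssim\frac\Theta M\|y\|^2 .$$

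*The parameter $v$.* If $B$ has columns $y^{j\nu}$, the Cauchy–Schwarz inequality in $\nu$ and (11) give
$$\mathbb E\langle\Gamma,B\rangle^2\lesssim\frac1{LN^{d_o}}\sum_{j,l}\Big\|\sum_\nu\Omega_{j\nu}^{1/2}\varphi_\nu\,Qy^{j\nu}_l\Big\|^2\lesssim\delta^{c_1}\|B\|_F^2 .$$

*The shift.* The $l$th component of $Q\Phi_0u^{j\nu}$ equals $Q^2\big(\varphi_\nu\sigma_j^{-1}(I-V_{N'})p'_{lj}\big)$. This is trivial in case (ZO). In case (O) it holds because $\varphi_\nu V_Np'_{lj}$ has frequencies below $2N$. The operator $Q^2$ is convolution with a measure of bounded total variation. Minkowski's inequality and (9), applied for each $\nu$, give
$$\sum_{j,\nu}\Omega_{j\nu}\sum_l(Q\Phi_0u^{j\nu})_l(o)^2\lesssim\Theta^6\operatorname{tr}\Omega\quad\text{for every } o.$$
By (11) and (12),
$$\mathbb E\|\Gamma_0^*\Gamma w\|^2=\sum_{j,\nu}\Omega_{j\nu}\,\mathbb E\langle\Phi_0u^{j\nu},\Phi\Omega^{1/2}w\rangle^2\lesssim\frac{\Theta^7}M\|w\|^2 .$$

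So Lemma A.2 applies, with failure probability summable over $\delta$. Take $w=\Omega^{-1/2}u$, for which $\|w\|\le\|u\|+\delta\sigma_J\|f\|_{\mathcal H}$. With $\varepsilon_0$ a small constant, the lemma and (12) give (8). ∎

### B.2 From stability to risk

Let $\bar p=p\,p_{ZO}$ and $\bar Tf=p_{ZO}Tf$. Since $p_{ZO}$ is bounded below, (5) holds for $\bar T$ with some $1\le S\lessapprox1$.

We have $\|\hat T-\bar T\|\le\|\hat p-\bar p\|_\infty$. The density $\bar p$ is $h$-Hölder. So for each $\kappa'<h/(2h+d)$, this error is at most $\tilde n^{-\kappa'}$ with probability $1-O(1/\tilde n)$ (Giné and Nickl, 2016, Section 5.1). The condition on $\tilde n$ then gives
$$S\tau\|\hat T-\bar T\|\le\tfrac1{12}$$
with probability $1-O(1/n)$. The complement contributes $O(1/n)$ to the squared risk, because $\|\hat f-f_*\|\le2$. We condition on a $\hat p$ in the good event. Then (5) holds for $\hat T$ with constant $2S$.

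Comparing $Ry$ with $g=0$ in its defining problem gives $\tau\|\hat TRy\|+\delta\|Ry\|_{\mathcal H}\le3\tau\|y\|$. Comparing $g=R\hat Tf_*$ with $f_*$ gives $\tau\|\hat T(g-f_*)\|+\delta\|g-f_*\|_{\mathcal H}\le3\delta$. Stability now yields
$$\|R\|\le6S\tau,\qquad\|R\hat Tf_*-f_*\|\le6S\delta,\qquad\|R(\bar T-\hat T)\|\le\tfrac12 .$$

Let $P$ be the projection onto $V$. The conditional means of $\hat y$ and $\hat B$ are $y=PR\bar Tf_*$ and $B=I+PR(\bar T-\hat T)$. Thus $\|Bg\|\ge\frac12\|g\|$ on $V$, and
$$\|y-BPf_*\|=\big\|P(R\hat Tf_*-f_*)+PR(\bar T-\hat T)(f_*-Pf_*)\big\|\le7S\delta .$$

Put $\mathcal Z=\sup\{\|(\hat B-B)g\|:g\in V,\ \|g\|_{\mathcal H}\le1\}$, and let $\lambda_i=\|\phi_i\|_{\mathcal H}$. We have $\|w_i\|\le6S\tau$, $|\phi_i|\le2$, $\mathbb E[Y^2\mid Z,O]\lesssim1$ and $\sum_i\lambda_i^{-2}\lesssim1$. Hence
$$\mathbb E\|\hat y-y\|^2\lesssim\frac{S^2\tau^2D}n,\qquad \mathbb E\mathcal Z^2\le\sum_i\lambda_i^{-2}\,\mathbb E\|(\hat B-B)\phi_i\|^2\lesssim\frac{S^2\tau^2D}{\tilde n}.$$
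Since $Pf_*$ is feasible in the definition of $\hat f$,
$$\tfrac12\|\hat f-Pf_*\|\le2\|\hat BPf_*-\hat y\|+2\mathcal Z\le14S\delta+2\|\hat y-y\|+4\mathcal Z .$$
Finally, $\tau^2D/n\asymp\delta^2$ and $\|f_*-Pf_*\|\le\delta$. So $\mathbb E\|\hat f-f_*\|^2\lesssim S^2\delta^2$, which proves Theorem 4.1. ∎

## Appendix C Proof of Theorem 4.2

### C.1 Reduction to a subspace

Call $t'>0$ an *obstruction* for $p$ if, for all small $\delta$, there is a subspace $E\subset\mathcal H$ of finite dimension $\gtrsim D$ on which
$$\delta^2\|f\|_{\mathcal H}^2+\delta^{-2t'}\|Tf\|^2\le\Xi\|f\|^2,\qquad\text{where } 1\le\Xi\lessapprox1. \tag{13}$$

**Lemma C.1.** If $t'$ is an obstruction, then $\mathfrak R_n(p)\gtrsim n^{-r'}(\log n)^{-C}$ with $r'=1/(2+q+2t')$.

*Proof.* Take $\delta\asymp n^{-r'}$ and an $L^2$-orthonormal basis $g_1,\dots,g_{D'}$ of $E$. For $\omega\in\{\pm1\}^{D'}$ put $f_\omega=\varrho\sum_i\omega_ig_i$, where $\varrho^2=c_1\delta^2/(\Xi D')$ and $c_1\le1$. By (13), $\|f_\omega\|_{\mathcal H}\le1$.

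Let $Y=(Tf_\omega)(Z,O)+\xi$, with $\xi$ a standard Gaussian independent of $(X,Z,O)$. This law satisfies (1) and Assumption 2.1. For sign vectors differing in coordinate $i$, the Kullback–Leibler divergence between the samples is
$$\lesssim n\varrho^2\|Tg_i\|^2\le c_1n\delta^{2+2t'}/D'\lesssim c_1 .$$
For small $c_1$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathfrak R_n(p)^2\gtrsim D'\varrho^2=c_1\delta^2/\Xi$. ∎

We will use the following *averaging fact*, which is Markov's inequality for eigenvalues. If a nonnegative quadratic form has mean $x$ over an orthonormal basis, it is at most $2x\|\cdot\|^2$ on a subspace of at least half the dimension.

### C.2 Counting dimensions

**Lemma C.2.** Let $\theta$ be a power of $\delta$ such that $A(J,L,N)>\theta$ implies $L\le J$ and $LN^{d_o}\le D$. Define $t'$ by $\delta^{t'}=\theta J^{-1/2}$. Then $t'$ is an obstruction for every first stage.

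*Proof.* Let $W$ be the span of the $e_j\varphi_\nu$ with $\Theta^2J\le j<2\Theta^2J$ and $|\nu|\le K^{1/d_o}$. Then $\dim W\asymp\Theta^2D$, and $\delta\|f\|_{\mathcal H}\lessapprox\|f\|$ on $W$.

For dyadic $L$ with $A(J,L,1)>\theta$, let $N_L$ solve $A(J,L,N_L)=\theta$. For other dyadic $L$, let $N_L=0$. Impose on $f\in W$ the conditions
$$\sum_j(V_{N_L}p_{lj})f_j=0\qquad\text{for all dyadic } L \text{ and all } L\le l<2L.$$
The left side is zero if $N_L=0$, and otherwise is a trigonometric polynomial of degree at most $N_L+K^{1/d_o}$. The number of linear constraints is therefore $\lesssim\sum_{N_L>0}L(N_L^{d_o}+K)\lesssim\Theta D$, which is $o(\dim W)$.

Under these constraints $Tf=T'f$, where $T'$ has entries $(I-V_{N_L})p_{lj}$. We have $A(J,L,\langle N_L\rangle)\le\min\{\theta,L^{-b}\}$. By Lemma A.1, the mean of $\|T'(e_j\varphi_\nu)\|^2$ over the basis of $W$ is $\lessapprox\theta^2/J$. Apply the averaging fact to $T'$ and intersect with the constraints. This gives (13). ∎

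In class (H), both $\theta=J^{-a}$ and $\theta=\max\{J^{-b},D^{-1/(1/b+1/\mu)}\}$ satisfy the hypothesis. The first does so vacuously. For the second, $A>\theta$ forces $L\le\theta^{-1/b}$ and $N^{d_o}\le\theta^{-1/\mu}$.

In class (M), take $\theta=J^{-a}\max\{J^{-b},D^{-\mu}\}$. Then $A>\theta$ gives $L^b(N^{d_o})^\mu<\min\{J^b,D^\mu\}$, so $L\le J$. It also gives $LN^{d_o}\le D$ if $b\ge\mu$, and $LN^{d_o}\le J\le D$ if $b<\mu$.

We obtain the obstructions
$$\text{(H): }\ \frac{c+a}\alpha\ \text{ and }\ \frac c\alpha+\min\Big\{\frac b\alpha,\frac q{1/b+1/\mu}\Big\},\qquad\quad\text{(M): }\ \frac c\alpha+\min\Big\{\frac b\alpha,\mu q\Big\}. \tag{14}$$

### C.3 Compensation through the covariates

**Lemma C.3.** Let $0<m<s_o$ and $m\le m_o$, and put $\gamma=m/(s_o-m)$. Then
$$t'=\frac c\alpha+\min\Big\{\frac b\alpha,\ \gamma\Big(1+\frac c\alpha\Big)\Big\} \tag{15}$$
is an obstruction for every first stage when $d_z=0$. It is an obstruction for almost every first stage in class (M) when $d_z\ge1$.

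*Proof.* **Step 1: reduction.** Let $j_0$ range over the odd integers in $[J,2J)$. It suffices to find functions $F_{j_0}$ such that $F_{j_0}-e_{j_0}$ involves only even columns (including column $0$), and such that the mean over $j_0$ of
$$\|F_{j_0}\|^2+\delta^2\|F_{j_0}\|_{\mathcal H}^2+\delta^{-2t'}\|TF_{j_0}\|^2 \tag{16}$$
is $\lessapprox1$.

To see this, define $\Psi(e_{j_0}\varphi_\nu)=\varphi_\nu F_{j_0}$ for $|\nu|\le K^{1/d_o}$, and extend linearly. The domain has dimension $\asymp D$. Projecting onto the odd columns shows that $\|\Psi g\|\ge\|g\|$. Moreover,
$$T(\varphi_\nu F)=\varphi_\nu TF,\qquad \delta\|\varphi_\nu F\|_{\mathcal H}\lesssim\delta\|F\|_{\mathcal H}+\|F\|.$$
The averaging fact now gives (13) on the image under $\Psi$ of a subspace of half the dimension.

Below we repeatedly use
$$\|S_Ny\|_{H^{s_o}}^2\lesssim\|y\|^2+\sum_{N'\le N\text{ dyadic}}N'^{\,2s_o}\|(I-S_{N'})y\|^2. \tag{17}$$

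**Step 2: no instrument.** Let $N^{s_o-m}=1/\delta_*$ and $F_{j_0}=e_{j_0}-S_Np_{1j_0}$. Then $TF_{j_0}=(I-S_N)p_{1j_0}$. By Lemma A.1, the mean of $\|(I-S_{N'})p_{1j_0}\|^2$ is $\lessapprox J^{-2c}\langle N'\rangle^{-2m}$ for $0\le N'\le N$. Since $J^{-c}N^{-m}=\delta^{t'}$ and $J^{-c}N^{s_o-m}=1/\delta$, this and (17) bound (16).

**Step 3: the construction with an instrument.** Now many rows must be cancelled at once, and each correction disturbs the others. We correct in rounds, using fresh independent columns in each round.

Since $p$ is Hölder continuous, the rows $l>\delta^{-C_2}$ contribute $O(\delta^{t'})\|F\|$ to $\|TF\|$ once the constant $C_2$ is large. We ignore them. Put
$$H_{lj}=j^cl^{b+1/2}p_{lj},\qquad\zeta_{lj}=\xi_{jl0}/\varepsilon,\qquad I_i=\{l:2^i\le l<2^{i+1}\}.$$
Then $\mathbb E[H_{l'j}(o)\zeta_{lj}]=\mathbf 1\{l=l'\}$.

Apply Lemma A.1 to $p_0$, and Gaussian moment bounds to $G$. For $\bar\jmath$, $2^i$ and $N$ bounded by fixed powers of $1/\delta$, and for all $l$ and $o$, this gives
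$$\sum_{j\le\bar\jmath}\ \sum_{l'\in I_i}\mathbb E\Big[(1+\zeta_{lj}^2)\,|(I-V_N)H_{l'j}(o)|^2\Big]\lesssim\Theta^4\,\bar\jmath\,2^i\langle N\rangle^{-2m}. \tag{18}$$

Let $M=\lceil\Theta^6\rceil$ and $\bar k=\lceil b\log_2J\rceil$. For $2^i\le J$ and $1\le k\le\bar k$, define
$$N_i=\big(\delta^{-1}(J/2^i)^c\big)^{1/(s_o-m)},\qquad \mathcal J_{ki}=\{2^k(2w-1):1\le w\le M2^{k+i}\}.$$
Set $N_i=0$ for $2^i>J$, and enlarge $C_2$ so that every $N_i\le\delta^{-C_2}$. The elements of $\mathcal J_{ki}$ are even and smaller than $\bar\jmath_{ki}=2M4^k2^i$. Sets with different $k$ are disjoint.

Draw $j_0$ uniformly at random, independently of $G$, and start from $\rho_l^0=j_0^{-c}H_{lj_0}$. In round $k$ put
$$y_l^k=S_{N_i}\rho_l^{k-1}\quad(l\in I_i),$$
$$u_j^k=-\sum_{2^i\le J}\frac{\mathbf 1\{j\in\mathcal J_{ki}\}}{|\mathcal J_{ki}|}\sum_{l\in I_i}\zeta_{lj}\,y_l^k,\qquad \rho_l^k=y_l^k+\sum_jH_{lj}u_j^k .$$
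Let $F^k=\sum_jj^cu_j^ke_j$ and $F_{j_0}=e_{j_0}+\sum_{k=1}^{\bar k}F^k$. By telescoping, row $l\in I_i$ of $TF_{j_0}$ is
$$l^{-b-1/2}\Big(\sum_{k=0}^{\bar k-1}(I-S_{N_i})\rho_l^k+\rho_l^{\bar k}\Big). \tag{19}$$

**Step 4: the residuals contract.** Define
$$\mathcal E_k=\sup\ 2^{-i}\langle N\rangle^{2m}\sum_{l\in I_i}\mathbb E\|(I-S_N)\rho_l^k\|^2,$$
where the supremum is over $2^i\le\delta^{-C_2}$ and $0\le N\le\delta^{-C_2}$. By (18), $\mathcal E_0\lessapprox J^{-2c}$. The recursion can be written as
$$\rho_{l'}^k=-\sum_{2^i\le J}\frac1{|\mathcal J_{ki}|}\sum_{l\in I_i}\sum_{j\in\mathcal J_{ki}}\big(H_{l'j}\zeta_{lj}-\mathbf 1\{l=l'\}\big)\,y_l^k .$$

The functions $y_l^k$ are independent of the columns used in round $k$. Given these functions, the summands are centered. They are also pairwise uncorrelated. Different columns are independent. For two different rows in the same column, one of them, say $l$, differs from $l'$, and then $\zeta_{lj}$ is centered and independent of all the other factors. So second moments add in any Hilbert seminorm, and removing the centering can only increase each of them.

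The product $(V_NH)(S_Ny)$ has frequencies below $2N$, so
$$\|(I-S_{2N})(Hy)\|\le\|H\,(I-S_N)y\|+\|((I-V_N)H)\,S_Ny\| .$$
Combining these facts with (18),
$$\sum_{l'\in I_{i'}}\mathbb E\|(I-S_{2N})\rho_{l'}^k\|^2\lesssim\Theta^4\,2^{i'}\langle N\rangle^{-2m}\,\mathcal E_{k-1}\sum_{2^i\le J}\frac{\bar\jmath_{ki}\,2^i}{|\mathcal J_{ki}|^2}.$$
Each term of the last sum equals $2/M$. Hence $\mathcal E_k\le C\Theta^5M^{-1}\mathcal E_{k-1}\le C\Theta^{-1}\mathcal E_{k-1}$. For small $\delta$ it follows that
$$\mathcal E_k\le\big(4\cdot16^{c+\alpha}\big)^{-k}\mathcal E_0. \tag{20}$$

**Step 5: conclusion.** By the orthogonality of the $\zeta_{lj}$, and then by (17),
$$\begin{aligned}
\mathbb E\big[\|F^k\|^2+\delta^2\|F^k\|_{\mathcal H}^2\big]
&\lesssim\sum_{2^i\le J}\frac{\bar\jmath_{ki}^{\,2c}}{|\mathcal J_{ki}|}\sum_{l\in I_i}\mathbb E\Big[(1+\delta^2\bar\jmath_{ki}^{\,2\alpha})\|y_l^k\|^2+\delta^2\|y_l^k\|_{H^{s_o}}^2\Big]\\
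&\lessapprox16^{k(c+\alpha)}\,\mathcal E_{k-1}\sum_{2^i\le J}2^{2ic}\big(1+\delta^2N_i^{2(s_o-m)}\big).
\end{aligned}$$
Each term of the last sum is at most $2J^{2c}$. By (20), the whole expression is $\lessapprox4^{-k}$.

By (19) and (20),
$$\mathbb E\|TF_{j_0}\|^2\lessapprox J^{-2c}\Big(\sum_{2^i\le J}2^{-2bi}N_i^{-2m}+J^{-2b}\Big).$$
The quantity $2^{-bi}N_i^{-m}=\delta_*^\gamma\,2^{i(c\gamma-b)}$ is monotone in $i$, so it is at most $\max\{\delta_*^\gamma,J^{-b}\}$. Hence $\mathbb E\|TF_{j_0}\|^2\lessapprox\delta^{2t'}$.

The expectation of (16) is therefore $\lessapprox1$. By Markov's inequality with an extra factor $\Theta^2$, its mean over $j_0$ is $\lessapprox1$ almost surely for all small $\delta$. ∎

### C.4 Completion of the proof

If $s_o>m_o$, take $m=m_o$ in Lemma C.3, so that $\gamma=\mu/(\beta-\mu)$. If $s_o\le m_o$, taking $m$ close to $s_o$ makes $\gamma$ arbitrarily large.

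In each case with $t<\infty$, the largest applicable obstruction in (14) and (15) equals $t$. Lemma C.1 then gives part (i). Randomness of $p$ was used only in class (M) with $d_z\ge1$.

If $d_z=0$ and $s_o\le m_o$, then (15) is arbitrarily large, which rules out every polynomial rate. If $s_o<m_o$, then $e_1-p_{11}$ is a nonzero element of $\mathcal H$ that $T$ annihilates. This gives part (ii). ∎

## Appendix D Proof of Proposition 4.1

(i) Apply (10) to $g\in\operatorname{span}\{e_j:j\le J\}$, and use $|g_0|\le\|T_og\|+\|p\|_\infty\|g-g_0\|$. For small $\delta$ this gives $\|g\|\lessapprox J^{\eta_*}\|T_og\|$, uniformly in $o$. Monotonicity extends the bound from $J=\delta^{-1/\alpha}$ to all large $J$. It bounds both quantities in (i) from below.

Conversely, deleting the first $J$ rows and columns of $T_o$ is a perturbation of rank at most $2J$. By Lemma A.1, the remaining matrix has Frobenius norm at most $A(J,J,1)$ times a power of $\log J$. So the $3J$th singular value is at most $A(J,J,1)J^{-1/2}=J^{-\eta_*}$ times a power of $\log J$. The infimum in (i) is at most the $J$th singular value, so both upper bounds follow.

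(ii) Take $f=\sum_{J\le j<2J}p_{1j}(o)e_j(x)$. The first row of $Tf$ is $\sum_jp_{1j}^2$, so $\|Tf\|\ge\|f\|^2$. Also $\|f\|^2\ge\sum_j(\int p_{1j})^2$. The integrals are independent Gaussians with variance $\asymp J^{-2a-1}$. By Anderson's inequality and the $\chi^2$ lower tail bound, $\|f\|^2\gtrsim J^{-2a}$ with probability at least $1-e^{-c_1J}$ for some $c_1>0$. The Borel–Cantelli lemma completes the proof. ∎
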